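# On the Price of Choosing the Kernel Independently of the Regularization Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the framework of Smola and Schölkopf, the kernel of the expansion and the regularization operator may be chosen separately. We ask which kernels lose at most a constant factor $\Lambda$ in regularized risk on every training set. We treat Sobolev regularization of order $s>d/2+1$ on a torus of dimension $d\ge2$, and arbitrary positive semidefinite kernels. Such a kernel is shown to have the same Gram matrices as the Green's function up to a factor of order $(\log 1/q)^\theta$, where $q$ is the separation of the data and $\theta=\frac2\pi\arccos\Lambda^{-1/2}$. For translation invariant kernels the logarithm disappears. In general it does not, and the paper closes with a construction showing that the exponent is optimal for every $\Lambda>1$.

## 1 Introduction

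Smola and Schölkopf [14] minimize an empirical risk plus $\frac\lambda2\|\hat Pf\|^2$ over expansions $f=\sum_i\alpha_ik(x_i,\cdot)$. The quadratic part of their dual problem is $KD^{-1}K$, where $K$ is the kernel matrix and $D$ the regularization matrix. If $k$ is the Green's function of $\hat P^*\hat P$, this reduces to the Gram matrix $G$ of that function, and nothing is lost by using an expansion. They also admit other kernels, on the grounds that the expansion can still interpolate the data.

The purpose of this paper is to find out how much freedom this leaves if only a constant factor may be lost. It is sufficient that the reproducing kernel Hilbert space of $k$ have a norm equivalent to $\|\hat Pf\|$. This is the familiar effect of projecting with a wrong but equivalent dot product [3]. We will show that the condition is necessary only up to a power of a logarithm, and we will determine that power.

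The closest earlier work compares two Sobolev norms that are given in advance. The estimates for misspecified smoothness in [11], [16] and [6] assume a Sobolev kernel and depend on the mesh ratio of the data. Sobolev spaces on irregular sets need not form an interpolation scale [2]. Data on two parallel lines need not have an extension which is nearly optimal in both $\dot W^{2,p}$ and $\dot W^{2,q}$ [13]. We share with [5] and [13] the idea that nearly flat configurations couple distant scales through the normal derivative. In our problem the second norm is unknown. It need not be local, translation invariant or of Sobolev type, and our extremal examples are of a different kind. They transplant the prediction theory of Helson and Szegő [7] from time to scale.

Section 2 defines the price of a kernel and states the two main theorems. Section 3 estimates power functions, and section 4 turns these estimates into matrix inequalities. Section 5 deals with translation invariant kernels, and section 6 constructs the extremal ones. Appendices A and B contain the proofs of three lemmas used in sections 4 and 6.

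## 2 The Price of a Kernel Expansion

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with
$$\hat P=(1-\Delta)^{s/2},\qquad \gamma:=s-d/2>0 .$$
Let $H$ be the Sobolev space with norm $\|f\|=\|\hat Pf\|_{L_2}$. Its reproducing kernel $g$ is the Green's function of $\hat P^*\hat P$, with Fourier coefficients $\tilde g(\omega)=(1+4\pi^2|\omega|^2)^{-s}$. Since constants are regularized too, we use no separate offset.

A *kernel* is any symmetric positive semidefinite function $k$ with $k(x,\cdot)\in H$ for all $x$. A *design* is a finite set $X=\{x_1,\dots,x_l\}$. We put
$$K_{ij}=k(x_i,x_j),\qquad D_{ij}=\langle k(x_i,\cdot),k(x_j,\cdot)\rangle,\qquad G_{ij}=g(x_i,x_j).$$
Let $V_X$ be the span of the $k(x_i,\cdot)$, and let $N_X=\{u\in H:u|_X=0\}$. If $K$ is invertible, $I_Xf$ denotes the element of $V_X$ which agrees with $f$ on $X$.

**Definition 1 (Price)**
*The price $\Lambda(k)\in[1,\infty]$ is the least $\Lambda$ such that*
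$$\inf_{f\in V_X}R_{reg}[f]\le\Lambda\inf_{f\in H}R_{reg}[f],\qquad R_{reg}[f]=c(f|_X)+\tfrac\lambda2\|f\|^2,$$
*for all designs $X$, all $\lambda>0$ and all costs $c:\mathbb R^X\to[0,\infty]$.*

**Proposition 2 (Equivalent Descriptions)**
*For $\Lambda<\infty$ the following are equivalent:*

(a) $\Lambda(k)\le\Lambda$.

(b) *For every design, $K$ is invertible and $\|I_Xf\|^2\le\Lambda\|f\|^2$ for all $f\in H$.*

(c) *For every design, $G\preceq\Lambda KD^{-1}K$, where $D^{-1}$ is the pseudoinverse.*

**Proof:** Hard constraints $f|_X=y$ show that (a) implies (b). Replacing $f$ by $I_Xf$ gives the converse. As $G$ is positive definite, (c) forces $K$, and hence $D$, to be invertible. It then says $K^{-1}DK^{-1}\preceq\Lambda G^{-1}$. This is (b), because $y^\top K^{-1}DK^{-1}y$ is the squared norm of the interpolant of $y$ from $V_X$, while $y^\top G^{-1}y$ is the least squared norm of any interpolant. ∎

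**Example 3 (Equivalent Norms)**
*Suppose that the reproducing kernel Hilbert space of $k$ is $H$, with $a\|f\|^2\le\|f\|_k^2\le b\|f\|^2$. Since $I_X$ is an orthogonal projection for $\|\cdot\|_k$, we get $\Lambda(k)\le b/a$. In particular $\Lambda(g)=1$.*

Let $q_X$ be the smallest distance between two points of $X$, capped at 1, and set
$$\theta(\Lambda)=\frac2\pi\arccos\frac1{\sqrt\Lambda}\in[0,1).$$

**Theorem 4 (Logarithmic Rigidity)**
*Let $d\ge2$ and $s>d/2+1$. Let $k$ be a kernel of finite price and $\theta=\theta(\Lambda(k))$. There is a constant $C$ such that for every design*
$$C^{-1}\Big(\log\frac2{q_X}\Big)^{-\theta}G\;\preceq\;K\;\preceq\;C\Big(\log\frac2{q_X}\Big)^{\theta}G. \tag{1}$$

**Theorem 5 (Optimality of the Exponent)**
*Let $d\ge1$, $s>d/2$, $\Lambda>1$ and $0<\vartheta<\theta(\Lambda)$. There are a kernel $k$ with $\Lambda(k)\le\Lambda$ and a constant $c>0$ such that on the grids $X_J=2^{-J}\mathbb Z^d/\mathbb Z^d$*
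$$\lambda_{\max}(G^{-1}K)\ge cJ^{\vartheta}.$$

Thus a kernel may be within one percent of optimal on every training set although its Hilbert space is not $H$. The assumptions on $d$ and $s$ in Theorem 4 cannot simply be dropped.

**Example 6 (A Change of Variables on the Circle)**
*Let $d=s=1$, $\kappa(x)=x-\sin(2\pi x)/2\pi$ and $k(x,y)=g(\kappa(x),\kappa(y))$. On a gap $(a,b)$ of $X$ we have $I_Xf=u\circ\kappa$ with $u''=u$, and $\sup_{(a,b)}\kappa'\le C(\kappa(b)-\kappa(a))/(b-a)$. Hence $|I_Xf|\le\|f\|_\infty$ and*
$$|(I_Xf)'|\le C\frac{|f(b)-f(a)|}{b-a}+C\|f\|_\infty ,$$
*so the price is finite. On $X=\{0,q\}$, however, the vector $(1,-1)$ has $K$-form of order $q^3$ and $G$-form of order $q$.*

## 3 Power Functions

We first collect some facts on $H$, valid for all $\gamma>0$. If $\chi$ is a fixed smooth function of compact support and $Z$ is $h$-separated with $h\le1$, then scaling and interpolation between integer orders give
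$$\Big\|\sum_{z\in Z}c_z\,\chi\big((\cdot-z)/h\big)\Big\|\le Ch^{-\gamma}|c|. \tag{2}$$
Here $|c|$ is the Euclidean norm.

Let $m=\lceil s\rceil$. For a dyadic cube $Q\subset[0,1)^d$ of side $\ell_Q$, put
$$o_Q(f)=\ell_Q^{-\gamma}\inf_{\deg p\le m}\|f-p\|_{L_\infty(3Q)},$$
with $f$ extended periodically. The description of Sobolev spaces by local oscillations [15, Theorem 3.5.1] gives
$$\sum_Q o_Q(f)^2\le C\|f\|^2. \tag{3}$$
By Markov's inequality, a polynomial on a cube is controlled by its values on any sufficiently dense subset. Hence there is an $n_0$ such that for $u\in N_X$
$$\|u\|_{L_\infty(3Q)}\le C\ell_Q^\gamma\,o_Q(u)\quad\text{if }\operatorname{dist}(\cdot,X)\le2^{-n_0}\ell_Q\text{ on }3Q. \tag{4}$$

Call $X$ *$h$-dense* if $\operatorname{dist}(\cdot,X)\le4\sqrt d\,h$ everywhere. For such $X$, for $u\in N_X$, $h$-separated $Z$ and $0\le\beta<\gamma$, we obtain
$$\|u\|_{L_2}\le Ch^s\|u\|,\qquad\sum_{z\in Z}u(z)^2\le Ch^{2\gamma}\|u\|^2,\qquad\sum_\omega|\omega|^\beta|\tilde u(\omega)|\le Ch^{\gamma-\beta}\|u\|. \tag{5}$$
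The first two bounds follow by summing (4) over the cubes of one size, and are trivial unless $h$ is small. The third follows from the first by splitting the sum at $|\omega|=1/h$.

From here to the end of section 4 we make the assumptions of Theorem 4, so that $\gamma>1$. We write $L=\Lambda(k)^{1/2}$. Constants may depend on $d$, $s$ and $k$.

For a finitely supported measure $\mu$ let $|\mu|_k^2=\iint k\,d\mu\,d\mu$. Then $|\mu|_g$ is the norm of $\mu$ as a functional on $H$. Define $\Pi_X$ by $(\Pi_X\mu)(f)=\mu(I_Xf)$. This is the $k$-orthogonal projection onto the measures carried by $X$, and
$$|\Pi_X\mu|_g\le L|\mu|_g,\qquad|\mu-\Pi_X\mu|_g\le(1+L)\sup_{u\in N_X,\ \|u\|\le1}|\mu(u)|. \tag{6}$$

We will use the conditional kernel, the power function and the ratio
$$k_X(y,\cdot)=k(y,\cdot)-I_Xk(y,\cdot),\qquad p_k(y,X)=k_X(y,y)^{1/2},\qquad r(y,X)=\frac{p_k(y,X)}{p_g(y,X)},$$
where $y\notin X$ and $X$ may be empty. Note that $p_k(y,X)=|\delta_y-\Pi_X\delta_y|_k$ decreases as $X$ grows. The conditional kernel $g_X$ of $g$ reproduces $N_X$, so (2) gives $p_g(y,X)\ge c\min(1,\operatorname{dist}(y,X))^\gamma$.

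**Lemma 7 (A Harnack Inequality)**
*Let $e_y=g_X(y,\cdot)/p_g(y,X)$. If a path from $y$ to $z$ avoids $X$ and its image under $e$ has length $\ell$ in $H$, then $|\log r(y,X)-\log r(z,X)|\le L\ell$.*

**Proof:** The function $w=k_X(y,\cdot)/k_X(y,y)$ lies in $V_{X\cup\{y\}}$, vanishes on $X$ and equals 1 at $y$. Proposition 2 gives
$$\|w\|\le L/p_g(y,X). \tag{7}$$
By the Cauchy–Schwarz inequality for $k_X$,
$$\frac{p_k(z,X)}{p_k(y,X)\,p_g(z,X)}\ge\frac{w(z)}{p_g(z,X)}=\langle w,e_z\rangle\ge\frac{1-L\|e_y-e_z\|}{p_g(y,X)}.$$
Thus $r(z,X)\ge(1-L\|e_y-e_z\|)\,r(y,X)$. Apply this along finer and finer subdivisions of the path, in both directions. ∎

Since $\gamma>1$, the map $y\mapsto g(y,\cdot)\in H$ is Lipschitz. Taking $X=\emptyset$ shows that $k(y,y)$ is bounded. By (7) so is $\|k(y,\cdot)\|$, and therefore $k$ is jointly continuous. From now on $\mu$ may be any finite Borel measure.

The next lemma provides a path of bounded length between very different scales.

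**Lemma 8 (Leaving a Hyperplane)**
*Let $h\le1/4$, let $X$ be $h$-dense, let $y\notin X$, and let $n$ be a unit vector. Suppose that all points of $X$ in the ball $B(y,h)$ lie in the hyperplane through $y$ orthogonal to $n$. Then $r(y,X)\asymp r(y+hn/2,X)$, uniformly in $h$, $X$, $y$ and $n$.*

**Proof:** Put $v(t)=h^{-\gamma}g_X(y+thn,\cdot)$ for $0\le t\le\frac12$, and fix $0<\alpha<\min(1,\gamma-1)$. The last bound in (5) gives
$$\|v'(t)\|\le C,\qquad\|v'(t)-v'(t')\|\le C|t-t'|^\alpha.$$
Let $\chi$ be smooth, supported in the open unit ball and equal to 1 for $|x|\le\frac12$. The function
$$h^{-1}\big((x-y)\cdot n\big)\,\chi\big((x-y)/h\big)$$
belongs to $N_X$, has norm at most $Ch^{-\gamma}$, and equals $t$ at $y+thn$. Hence $\|v(t)\|\ge ct$. With $a=\|v(0)\|>0$ we also have $\|v(t)\|\ge a-Ct$, so $\|v(t)\|\ge c(a+t)$.

Moreover $\|(a+t)v'(t)-v(t)\|\le C(a+t^{1+\alpha})$. The speed of $v/\|v\|$ equals $\min_\lambda\|v'-\lambda v\|/\|v\|$, so the length of this curve is at most
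$$C\int_0^{1/2}\frac{a+t^{1+\alpha}}{(a+t)^2}\,dt\le C(1+1/\alpha).$$
This bound does not depend on $a$, and Lemma 7 applies. ∎

**Lemma 9 (Distant Points)**
*For each $\rho>0$ we have $\inf\{p_k(x,Y):\operatorname{dist}(x,Y)\ge\rho\}>0$.*

**Proof:** The interpolants $I_{X_j}f$ on the dyadic grids are bounded in $H$ and eventually agree with $f$ at each dyadic point. They therefore converge weakly to $f$, so the functions $k(z,\cdot)$ span a dense subspace of $H$.

Suppose that $\mu_i=\delta_{x_i}-\Pi_{Y_i}\delta_{x_i}$ satisfies $|\mu_i|_k\to0$, with $\operatorname{dist}(x_i,Y_i)\ge\rho$ and $x_i\to x$. Then $\mu_i(k(z,\cdot))\to0$ for all $z$. Since $|\mu_i|_g$ is bounded by (6), $\mu_i(f)\to0$ for all $f\in H$. This fails for a function which is supported in $B(x,\rho/2)$ and equals 1 near $x$. ∎

**Proposition 10 (Power Functions on Grids)**
*For $j\ge1$, $h=2^{-j}$ and $x\in X_j\setminus X_{j-1}$,*
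$$p_k(x,X_{j-1})\le Ch^\gamma,\qquad p_k(x,X_j\setminus\{x\})\ge ch^\gamma .$$

**Proof:** We may assume that $j$ is large. First let $Y\ne\emptyset$ lie in $B(y,1/16)$, on a line through $y\notin Y$. As $d\ge2$, the line has a unit normal $n$. At $y+n/8$ both power functions of $Y$ are bounded above and below, by (2) and Lemma 9. Lemma 8 with radius $1/4$ gives
$$r(y,Y)\asymp1, \tag{8}$$
whatever the number and spacing of the points of $Y$.

For the upper bound, let $b\in\{0,1\}^d$ be congruent to $2^jx$ modulo 2. The collinear set
$$Y=\{x+(2i-1)hb:1\le i\le m+1\}$$
lies in $X_{j-1}$. By (3), any $u\in N_Y$ is within $Ch^\gamma\|u\|$ of a polynomial of degree $m$ on $Y\cup\{x\}$. Lagrange interpolation along the line gives $|u(x)|\le Ch^\gamma\|u\|$. Thus $p_g(x,Y)\le Ch^\gamma$, and (8) yields $p_k(x,X_{j-1})\le p_k(x,Y)\le Ch^\gamma$.

For the lower bound let $X=X_j\setminus\{x\}$. Choose orthogonal unit vectors $n,n'$ and put
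$$y_i=x-\frac h4n+\frac h{4i}n',\qquad Y_i=\{y_1,\dots,y_i\}.$$
Indicating the design by a subscript, we have
$$\prod_{i=0}^{N-1}\frac{p_k(y_{i+1},X\cup Y_i)^2}{p_k(y_{i+1},Y_i)^2}=\frac{\det K_{X\cup Y_N}}{\det K_X\,\det K_{Y_N}} .$$
The quotient $\det K_{X\cup Y_N}/\det K_{Y_N}$ is a product of $\#X$ squared power functions, each taken at distance at least $h/2$ from its design. By Lemma 9 it is bounded below independently of $N$. The factors on the left are at most 1, so they tend to 1. Since $p_g$ decreases when $X$ is added, (8) gives for all large $i$
$$r(y_{i+1},X\cup Y_i)\ge\tfrac12r(y_{i+1},Y_i)\ge c ,$$
with $c$ independent of $j$ and $x$.

Now apply Lemma 8 to $X\cup Y_i$ with radius $h/2$. The point $z_i=y_{i+1}+hn/4$ has distance at least $h/4$ from this design, so
$$p_k(z_i,X)\ge p_k(z_i,X\cup Y_i)\ge ch^\gamma .$$
Finally $z_i\to x$, and $k$ is continuous. ∎

## 4 From Power Functions to Kernel Matrices

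We need two facts from linear algebra, which are proved in appendix A. The first deals with a single scale. We write $1_Y$ for the restriction to the coordinates in $Y$.

**Lemma 11 (Control by the Diagonal)**
*Let $A$ be positive definite, and suppose that $|Ac|\le B\,|1_YAc|$ for every index set $Y$ and every $c$ supported in $Y$. Then*
$$\|A\|\le10B^2\max_iA_{ii},\qquad\|A^{-1}\|\le10B^2\max_i(A^{-1})_{ii}.$$

The second combines the scales. Bounds of this kind go back to [9], see also [12]. We make no claim of novelty for it, and include a proof to obtain the exponent we need.

**Lemma 12 (Conditional Bases)**
*Let $v_1,\dots,v_n$ be vectors in a Hilbert space such that $\|\sum_{j\le i}c_jv_j\|\le L\|\sum_{j\le n}c_jv_j\|$ for all $i$ and $c$. With $\theta=\theta(L^2)$,*
$$C_L^{-1}n^{-\theta}\sum_j\|v_j\|^2\le\Big\|\sum_jv_j\Big\|^2\le C_L\,n^\theta\sum_j\|v_j\|^2 .$$

Write $\Pi_j=\Pi_{X_j}$, $\Pi_{-1}=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$.

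**Proposition 13 (Multiscale Form of the Kernel)**
*For all finite measures $\mu$ and all $j\ge0$ we have $|\Delta_j\mu|_k\asymp|\Delta_j\mu|_g$, uniformly. Consequently*
$$|\mu|_k^2\asymp\sum_{j\ge0}|\Delta_j\mu|_g^2. \tag{9}$$

**Proof:** The case $j=0$ is one-dimensional. For $j\ge1$ let $h=2^{-j}$, and let $A$ be the matrix of $k_{X_{j-1}}$ on $Z=X_j\setminus X_{j-1}$.

If $c$ is supported in $Y\subset Z$, then $w=\sum_zc_zk_{X_{j-1}}(z,\cdot)$ lies in $V_{X_{j-1}\cup Y}$, vanishes on $X_{j-1}$ and takes the values $Ac$ on $Z$. By (5), and by comparison with an interpolant of the form (2),
$$|Ac|\le Ch^\gamma\|w\|\le CL\,|1_YAc| .$$
Furthermore $A_{zz}=p_k(z,X_{j-1})^2$ and $(A^{-1})_{zz}=p_k(z,X_j\setminus\{z\})^{-2}$. Proposition 10 and Lemma 11 give
$$ch^{2\gamma}\mathbf 1\preceq A\preceq Ch^{2\gamma}\mathbf 1. \tag{10}$$

The measure $\nu=\Delta_j\mu$ is carried by $X_j$ and satisfies $\Pi_{j-1}\nu=0$. If $c$ is the vector of its weights on $Z$, then $|\nu|_k^2=c^\top Ac$. On the other hand $|\nu|_g\asymp h^\gamma|c|$, from below by (2) and from above by (5) and (6). This proves the first claim.

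The $\Delta_j\mu$ are $k$-orthogonal, and $|\mu-\Pi_j\mu|_k\to0$ by the uniform continuity of $k$. This gives (9). ∎

**Proof of Theorem 4:** Let $\mu$ have weights $c$ on $X$. By (2), $|c|\le Cq_X^{-\gamma}|\mu|_g$. For $2^{-j}\le q_X$, (5) and (6) yield
$$|\mu-\Pi_j\mu|_g\le C2^{-j\gamma}|c|\le C(2^jq_X)^{-\gamma}|\mu|_g .$$
Hence there is $J\le C\log(2/q_X)$ with
$$\tfrac12|\mu|_g\le|\Pi_J\mu|_g\le2|\mu|_g,\qquad\sum_{j>J}|\Delta_j\mu|_g^2\le|\mu|_g^2 .$$
The vectors $\Delta_0\mu,\dots,\Delta_J\mu$ satisfy the hypothesis of Lemma 12 for the norm $|\cdot|_g$, because their partial sum operators are the $\Pi_i$. Their sum is $\Pi_J\mu$. Inserting Lemma 12 into (9) proves (1). ∎

## 5 Translation Invariant Kernels

The logarithm in (1) comes from interactions between different scales. Translation invariance rules these out.

**Theorem 14 (Exact Rigidity)**
*Let $d\ge2$ and $s>d/2+1$. A translation invariant kernel has finite price if and only if $\tilde k(\omega)\asymp\tilde g(\omega)$ on $\mathbb Z^d$.*

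**Proof:** Sufficiency is Example 3. For the converse we complexify and write $e_\omega(x)=e^{2\pi i\omega\cdot x}$. With $N=2^j$ and $\sigma=\sum_{n\in\mathbb Z^d}\tilde k(\omega+Nn)$, the restriction of $e_\omega$ to $X_j$ is an eigenvector of $K$ with eigenvalue $N^d\sigma>0$. Therefore
$$I_{X_j}e_\omega=\sum_n t_n\,e_{\omega+Nn},\qquad t_n=\tilde k(\omega+Nn)/\sigma .$$
Let $R$ be a large constant.

For the lower bound take $N\asymp R(1+|\omega|)$. Then
$$1-t_0\le\|I_{X_j}e_\omega\|\Big(\sum_{n\ne0}\tilde g(\omega+Nn)\Big)^{1/2}\le CLR^{-s}\le\tfrac12 .$$
Applied to $\mu=\sum_{x\in X_j}e_\omega(x)\delta_x$, (10) gives $N^{2d}\sigma=|\mu|_k^2\ge cN^{d-2\gamma}$. Thus $\tilde k(\omega)\ge\sigma/2\ge cN^{-2s}$.

For the upper bound we may assume that $|\omega|$ is large, and take $N\asymp|\omega|/R$. On $X_j$ the function $e_\omega$ agrees with some $e_{\omega'}$, $|\omega'|\le\sqrt d\,N$. Hence $t_0\|e_\omega\|\le L\|e_{\omega'}\|$, which gives $t_0\le\frac12$. For $\mu=e_\omega\,dx$ we have
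$$|\mu-\Pi_j\mu|_k^2=(1-t_0)\tilde k(\omega).$$
By Proposition 13, (6) and (5), the left side is at most $C\sum_{i\ge j}|\mu-\Pi_i\mu|_g^2\le CN^{-2s}$. ∎

**Example 15 (Gaussians, B-splines and Dirichlet Kernels)**
*In the range of Theorem 14, the periodic versions of the kernels in Examples 18–20 of [14] all have infinite price. More generally, so does every translation invariant product of univariate kernels. Its Fourier coefficients satisfy*
$$\tilde k(t,t,0,\dots)\,\tilde k(0)=\tilde k(t,0,0,\dots)\,\tilde k(0,t,0,\dots),$$
*which is incompatible with $\tilde k\asymp\tilde g$.*

## 6 Kernels with Long Memory across Scales

We now allow any $d\ge1$ and $s>d/2$. Fix $\vartheta$ as in Theorem 5 and put $\phi=\pi\vartheta/2$, so that $\sec^2\phi<\Lambda$. Constants $C$ depend only on $d$, $s$ and $\vartheta$.

Let $\varphi$ be a real tensor product Meyer wavelet [10]. It is a Schwartz function whose Fourier transform has compact support away from 0. Its normalized dilates and translates $\varphi_Q$, for dyadic $Q\subset[0,1)^d$, have orthonormal periodizations in $L_2(\mathbb T^d)$. Applying $\hat P^{-1}$ gives an orthonormal system $\psi_Q$ in $H$. Let $H_1$ be its closed span and $f_Q=\langle f,\psi_Q\rangle$.

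We read the coefficients along the branches of the dyadic tree. If $Q$ is the cube of side $2^{-j}$ containing $x$, put
$$a_jf(x)=|Q|^{-1/2}f_Q,\qquad[f]=\Big\|\sum_j|a_jf|\Big\|_{L_2}.$$
On $H_1$ we have $\|f\|^2=\int\sum_j|a_jf|^2$. The isometry
$$S\psi_Q=2^{-d/2}\sum_{Q'\text{ child of }Q}\psi_{Q'}$$
shifts each sequence $(a_jf(x))_j$ by one step.

For $0<\epsilon<1$ and $0<\rho\le1$ let
$$\Phi(z)=1+\epsilon(1-\rho z)^{-\vartheta/2}=1+\epsilon\sum_{n\ge0}b_n\rho^nz^n .$$
Here $0<b_n\le1$ and $b_n\asymp(n+1)^{\vartheta/2-1}$, so $b\in\ell_2$. Let $M=\Phi(S)$ on $H_1$ and $M=\mathbf 1$ on $H_1^\perp$, and put $\Theta=M-\mathbf 1$. Our kernel is
$$k(x,y)=\langle M^*g(x,\cdot),M^*g(y,\cdot)\rangle,\qquad\text{that is,}\quad k(x,\cdot)=MM^*g(x,\cdot), \tag{11}$$
with $\rho=1$ and small $\epsilon$. Thus we apply a fractional integration filter [8] along each branch.

We first work with $\rho<1$, where $M$ is bounded. Since $\operatorname{Re}\Phi\ge1$, we have $\|M^{-1}\|\le1$. Young's inequality on each branch gives, uniformly in $\rho$,
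$$\|\Theta f\|+\|\Theta^*f\|\le C\epsilon[f]. \tag{12}$$

Given a design $X\neq\emptyset$, call $Q$ *near* if $3Q$ meets $X+\mathbb Z^d$, and *far* otherwise. Ancestors of near cubes are near. Let $E$ be the orthogonal projection onto the closed span of the near $\psi_Q$, and $E'=\mathbf 1-E$. Let $\mathcal F_n$ be the family of far cubes with exactly $n$ far proper ancestors. The following lemma, proved in appendix B, says that every design acts essentially by cutting off branches.

**Lemma 16 (Designs and Subtrees)**
*Uniformly in $X$:*

(a) $\sum_{Q\in\mathcal F_n}v_Q^2\le C4^{-n}\|v\|^2$ *for* $v\perp N_X$.

(b) $[Eu]\le C\|u\|$ *for* $u\in N_X$.

**Proof of Theorem 5:** Let $T$ be the orthogonal projection onto $N_X^\perp=\operatorname{span}\{g(x_i,\cdot)\}$, and $T'=\mathbf 1-T$. The cubes of $\mathcal F_n$ are disjoint, so (a) gives $[E'Tf]\le C\|f\|$. As $T-E=E'T-ET'$, (b) and (12) show that
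$$\|\Theta(T-E)\|+\|\Theta^*(T-E)\|\le C\epsilon. \tag{13}$$

*Cutting off branches.* We claim that
$$\|MEf\|\le\sec\phi\,\|Mf\|. \tag{14}$$
This is the argument of [7]. On a given branch, $E$ retains an initial segment of the coefficients. Let $A_-(z)$ and $A_+(z)$ be the generating functions of the retained and the discarded part. Then $A_+\overline{A_-}\Phi^2$ has mean zero on the unit circle. Since $|\arg\Phi^2|\le\phi$, we have
$$\big||\Phi|^2-\cos\phi\,\Phi^2\big|\le\sin\phi\,|\Phi|^2 .$$
Hence $|\langle\Phi A_+,\Phi A_-\rangle|\le\sin\phi\,\|\Phi A_+\|\,\|\Phi A_-\|$ in $L_2$ of the circle, and so $\|\Phi A_-\|\le\sec\phi\,\|\Phi(A_-+A_+)\|$. Squaring and integrating over the branches gives (14).

*The price.* Every element of $V_X$ has the form $w=My$, where $y=M^*v$ and $v\perp N_X$. Note that $\|v\|\le\|y\|\le\|w\|$. We write $O(\epsilon)$ for vectors of norm at most $C\epsilon\|w\|$.

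The range of $E'$ is invariant under $M$ and $M^{-1}$. Therefore $E'M^*E=0$, and
$$E'y=E'v+\xi,\qquad\xi=E'\Theta^*E'v .$$
The component of $\xi$ on $\mathcal F_n$ comes only from the components of $v$ on $\mathcal F_{n+i}$, $i\ge0$. By (a) its norm is at most $C\epsilon2^{-n}\|v\|$. Thus $\|\xi\|+[\xi]\le C\epsilon\|v\|$, and (12) gives $ME'y=E'v+O(\epsilon)$. With $w_0=MEy$ we obtain
$$w=w_0+E'v+O(\epsilon).$$
Since $w_0=MEM^{-1}Ew_0$, (14) yields $\|E'w_0\|\le\tan\phi\,\|Ew_0\|$.

Next, $w-v=\Theta y+\Theta^*v$. Taking adjoints in (13) shows that $(T-E)(w-v)=O(\epsilon)$. Consequently
$$T'w=T'(w-v)=E'(w-v)+O(\epsilon)=E'w_0+O(\epsilon),$$
$$ETw=Ew-ET'w=Ew_0+O(\epsilon).$$
It follows that $\|T'w\|\le\tan\phi\,\|Tw\|+C\epsilon\|w\|$, and hence
$$(1-C\epsilon)\|w\|\le\sec\phi\,\|Tw\| .$$
Now $Tw$ is the function of least norm which agrees with $w$ on $X$, and $K\succeq G$ is invertible. By Proposition 2 we may fix $\epsilon$, independently of $\rho$, so that the price is at most $\Lambda$.

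*The limit $\rho\to1$.* The coefficients of $g(x,\cdot)$ are the numbers $\psi_Q(x)$. Those with $\ell_Q=2^{-j}$ have Euclidean norm at most $C2^{-j\gamma}$. The same then holds for $M^*g(x,\cdot)$, which by dominated convergence has a limit both for $\|\cdot\|$ and for $[\,\cdot\,]$. Since $(b_n\rho^n)\to b$ in $\ell_2$, the functions $MM^*g(x,\cdot)$ converge in $H$. So (11) defines a kernel for $\rho=1$. The inequalities $K\succeq G$ and $K^{-1}DK^{-1}\preceq\Lambda G^{-1}$ persist in the limit.

*Growth.* Take $X=X_J$ and $f=\sum_{j=0}^JS^j\psi_{[0,1)^d}$. Then $Ef=f$ and $\|f\|^2=J+1$. As $\rho\to1$,
$$\|M^*f\|^2\to\sum_{j=0}^J\Big(1+\epsilon\sum_{n\le J-j}b_n\Big)^2\ge c\epsilon^2J^{1+\vartheta}.$$
The vector $v=Tf$ satisfies $\|v\|\le\|f\|$, and $\|M^*(v-f)\|\le C\|f\|$ by (13). Write $v=\sum_ic_ig(x_i,\cdot)$. Then $c^\top Gc\le J+1$, whereas $c^\top Kc=\lim\|M^*v\|^2$ is at least a constant times $J^{1+\vartheta}$ for large $J$. Small $J$ are covered by $K\succeq G$. ∎

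**Remark 17 (Operator Equations)**
*The framework of [14] also admits measurements such as finite differences, that is, $f\mapsto\nu(f)$ with $\nu$ finitely supported. For one such measurement the price is $|\nu|_g^2\|k\nu\|^2/|\nu|_k^4$, where $k\nu=\int k(x,\cdot)\,d\nu(x)$. Let $\mu_1,\mu_2$ be $g$-orthonormal eigenvectors of $G^{-1}K$ with eigenvalues $a$ and $\kappa a$, and take $\nu=\mu_1+\kappa^{-1/2}\mu_2$. Then $|\nu|_k^2=2a$ and $\|k\nu\|\ge\mu_2(k\nu)=\kappa^{1/2}a$, so the price is at least $\kappa/4$. Thus the kernel (11) is nearly optimal for all direct measurements, but arbitrarily bad for some indirect ones.*

## 7 Discussion

Under the assumptions of Theorem 4, the regularization operator nearly determines which kernels are good on every training set. Among translation invariant kernels, these are exactly the ones whose spectrum is comparable to that of the Green's function. General kernels have further freedom, which comes from correlations between distant scales. A price $\Lambda=\sec^2(\pi\theta/2)$ allows a distortion of the Gram matrices by every power of $\log(1/q)$ below $\theta$, and by none above. For $l$ independent points with a bounded density, $\log(2/q_X)=O(\log l)$ almost surely, so each factor in (1) is $o(\log l)$.

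The price is a worst case over designs and targets. An infinite price does not exclude good performance on evenly spaced data. We have also left three points open. We have not shown that the exponent $\theta(\Lambda)$ itself is attained. Our examples test only the right-hand inequality in (1). Finally, apart from Example 6, we have not determined the possible distortion for $d=1$ or $s\le d/2+1$, where no normal derivative is available to connect the scales.

## A Proofs of Lemmas 11 and 12

**Proof of Lemma 11:** Let $a=\max_iA_{ii}$, and let $v$ be a unit eigenvector for the eigenvalue $\|A\|$. Put each index into $Y$ independently with probability $p=1/(8B^2)$, and set $c=1_Yv$.

We have $(Ac)_i=b_i+A_{ii}c_i$, where $b_i$ is independent of the event $i\in Y$. Hence
$$\mathbb E|1_YAc|^2\le2p\,\mathbb E|b|^2+2pa^2\le4p\,\mathbb E|Ac|^2+6pa^2 .$$
The hypothesis now gives $\mathbb E|Ac|^2\le\frac32a^2$. By Jensen's inequality $p^2\|A\|^2\le\frac32a^2$, which proves the first bound.

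The hypothesis is equivalent to $\|A_{Y^cY}A_{YY}^{-1}\|^2\le B^2-1$ for all $Y$. The matrix $A'=A^{-1}$ satisfies $A'_{YY^c}(A'_{Y^cY^c})^{-1}=-A_{YY}^{-1}A_{YY^c}$. It therefore obeys the same hypothesis, and the second bound follows. ∎

**Proof of Lemma 12:** We use two published results.

- The distance in operator norm from a square matrix $V$ to the upper triangular matrices is the largest norm of a corner $(V_{ab})_{a>i,\ b\le i}$ (Arveson [1]).
- If $f$ is holomorphic near the numerical range $W(F)$ of a matrix $F$, then $\|f(F)\|\le12\sup_{W(F)}|f|$ (Crouzeix [4]).

Discard zero vectors, normalize the others, and let $\Gamma$ be their Gram matrix. The hypothesis makes them linearly independent. With $\phi=\pi\theta/2$ we have $L=\sec\phi$. So the cosine of the angle between the span of the first $i$ vectors and the span of the rest is at most $\sin\phi$.

Factor $\Gamma=A^*A=B^*B$ with $A$ upper and $B$ lower triangular, and let $V=BA^{-1}$. Since $\langle\Gamma x,y\rangle=\langle VAx,By\rangle$, all corners of $V$ have norm at most $\sin\phi$. Choose an upper triangular $U$ with $\|V-U\|\le\sin\phi$. Then $F=B^*UA$ is upper triangular, and
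$$|\langle(F-\Gamma)x,x\rangle|\le\sin\phi\,\langle\Gamma x,x\rangle .$$
Thus $W(F)\subset\{z\ne0:|\arg z|\le\phi\}$. The eigenvalues $F_{jj}$ have modulus at most 2, and $\|\Gamma\|\le\|F\|/(1-\sin\phi)$.

Fix $\theta<\tau<1$. On the sector $|\arg z|<\pi\tau/2$ define
$$f(z)=z\big(1-b(z)\big),\qquad b(z)=\prod_{j=1}^n\frac{z^{1/\tau}-\zeta_j}{z^{1/\tau}+\overline{\zeta_j}},\qquad\zeta_j=F_{jj}^{1/\tau}.$$
By the Cayley–Hamilton theorem $b(F)=0$, so $f(F)=F$. Each factor of $b$ has modulus at most 1. With $R=2(2n)^\tau$, we have for $|z|\ge R$
$$|1-b(z)|\le\sum_j\frac{2\operatorname{Re}\zeta_j}{|z^{1/\tau}+\overline{\zeta_j}|}\le2(R/|z|)^{1/\tau}.$$
Hence $|f|\le2R$ on the whole sector. Letting $\tau\downarrow\theta$ gives $\|\Gamma\|\le C_Ln^\theta$, which is the upper bound.

Finally, $\Gamma^{-1}$ is the Gram matrix of the dual basis. Its vectors have norm at most $2L$, and its partial sum operators are the adjoints of the original ones. So $\|\Gamma^{-1}\|\le4L^2C_Ln^\theta$, which is the lower bound. ∎

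## B Proof of Lemma 16

Let $x_Q$ be the lower corner of $Q$ and $\ell=\ell_Q=2^{-j}$. On $\mathbb R^d$ we have
$$\hat P^{\pm1}\varphi_Q=\ell^{\mp s-d/2}\varphi_j^\pm\big((\cdot-x_Q)/\ell\big),$$
where $\varphi_j^\pm$ has Fourier transform $(\ell^2+4\pi^2|\omega|^2)^{\pm s/2}\tilde\varphi(\omega)$. These functions form a bounded subset of the Schwartz class, and all their moments vanish.

**Part (a).** Let $(\eta_Q)$ be any bounded family of Schwartz functions. The periodizations of $\ell_Q^\gamma\eta_Q((\cdot-x_Q)/\ell_Q)$ form a Bessel sequence in $H$. Indeed, a combination $f_j$ of those of side $2^{-j}$, with coefficients $c^{(j)}$, satisfies
$$\|f_j\|_{H^\sigma}\le C_\sigma2^{j(\sigma-s)}|c^{(j)}|\qquad(\sigma\ge0).$$
For $i\le j$ this gives $|\langle f_i,f_j\rangle|\le\|f_i\|_{H^{2s}}\|f_j\|_{L_2}\le C2^{-s(j-i)}|c^{(i)}||c^{(j)}|$, and hence $\|\sum_jf_j\|\le C|c|$.

Let $Q\in\mathcal F_n$. Its $n$-th ancestor is far, so the open ball $B(x_Q,2^n\ell_Q)$ misses $X$. Take $\chi$ as in Lemma 8 and put
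$$\eta_Q=2^n\big(1-\chi(2^{-n}\cdot)\big)\varphi_j^- .$$
These functions are bounded in the Schwartz class, uniformly in $n$ and $Q$. Modulo $N_X$, the function $\psi_Q$ equals $2^{-n}$ times the periodization of $\ell_Q^\gamma\eta_Q((\cdot-x_Q)/\ell_Q)$. The Bessel bound now gives (a).

**Part (b).** We first pass from wavelet coefficients to oscillations. For dyadic $R\subset[0,1)^d$ put
$$\omega_R=\ell_R^{-s}\inf_{\deg p\le m}\|u-p\|_{L_2(3R)}\le Co_R(u).$$
Let $Q=R_0\subset R_1\subset\cdots$ be the dyadic ancestors of $Q$ in $\mathbb R^d$, and let $p_i$ be the minimizing polynomial for $R_i$. If $\ell_{R_i}>1$, use $p_i=0$ instead and define $\omega_{R_i}$ accordingly, so that $\omega_{R_i}\le C\|u\|$.

Telescoping the $p_i$ gives
$$\|u-p_0\|_{L_2(3R_n)}\le C2^{Cn}\ell_Q^s\sum_{i\le n}\omega_{R_i}.$$
By the vanishing moments, $u_Q=\int_{\mathbb R^d}(u-p_0)\hat P\varphi_Q$. The $L_2$ norm of $\hat P\varphi_Q$ is at most $C\ell_Q^{-s}$, and outside $3R_{n-1}$ it is at most $C_N2^{-nN}\ell_Q^{-s}$ for every $N$. Hence $|u_Q|\le C\sum_i2^{-id}\omega_{R_i}$. Summing along a branch, and recalling that ancestors of near cubes are near, we get
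$$[Eu]\le C\Big\|\sum_{R\text{ near}}|R|^{-1/2}\omega_R1_R\Big\|_{L_2}+C\|u\|. \tag{15}$$

Let $\delta=\operatorname{dist}(\cdot,X)$. For $n\ge0$ let $\mathcal C_n$ consist of the near cubes $R$ with
$$2^{-n-1}<\min\Big(1,\ \sup_{9R}\delta/\ell_R\Big)\le2^{-n}.$$
If $n\ge n_0$, divide $3R$ into dyadic cubes $R'$ of side $2^{n_0-n}\ell_R$. Inequality (4) applies to each of them, so
$$\omega_R^2\le\ell_R^{-2s}\|u\|_{L_2(3R)}^2\le C4^{-sn}\sum_{R'}o_{R'}(u)^2.$$
For fixed $n$, each cube $R'$ of the torus occurs at most $3^d$ times. By (3),
$$\sum_{R\in\mathcal C_n}\omega_R^2\le C4^{-sn}\|u\|^2. \tag{16}$$
For $n<n_0$ this follows directly from (3).

Let $R\in\mathcal C_n$. As $\delta$ vanishes somewhere in $3R$, it takes the value $2^{-n-1}\ell_R$ at some point of $9R$. Let $B_R$ be the ball of radius $2^{-n-2}\ell_R$ around that point. On $B_R$ we have $\delta\asymp2^{-n}\ell_R$. For fixed $n$, a point can therefore lie in $B_R$ for only boundedly many sizes $\ell_R$, and for boundedly many cubes of each size.

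Let $F\ge0$ in $L_2$ have Hardy–Littlewood maximal function $F^*$. The bounded overlap gives
$$\sum_{R\in\mathcal C_n}\frac1{|R|}\Big(\int_RF\Big)^2\le C2^{nd}\sum_{R\in\mathcal C_n}\int_{B_R}(F^*)^2\le C2^{nd}\|F\|_{L_2}^2 .$$
By duality and (16), the cubes of $\mathcal C_n$ contribute at most $C2^{nd/2}2^{-sn}\|u\|=C2^{-\gamma n}\|u\|$ to the norm in (15). Summing over $n$ proves (b). ∎
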